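# The Exponent 7/6: Accuracy Limits for the Worst-Case Value-at-Risk of Non-Linear Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Worst-Case Quadratic Value-at-Risk (WQVaR) of Zymler, Kuhn and Rustem replaces the loss of a derivative portfolio by its delta-gamma approximation and maximizes VaR over all distributions with given mean and covariance. We determine how well it approximates the worst-case VaR of the fully revalued portfolio. We assume a fixed risk level, a loss that is smooth near the current market state, and a mean and covariance proportional to the horizon $T$. As $T\to0$, the uniform error of WQVaR has exact order $T^{7/6}$, although the Taylor remainder at a typical return is $O(T^{3/2})$. For portfolios with nonzero delta we find the coefficient of $T^{7/6}$. The exponent cannot be improved by any model that uses only theta, delta and gamma, by any model that is convex in the portfolio weights, or, unless P = NP, by any polynomial-time model whose error constants are polynomial in the number of assets. All three lower bounds hold for portfolios of stocks, bonds and European calls. With greeks up to order $k\ge2$ and unlimited computation, the best uniform exponent is exactly $3/2-1/(k+1)$.

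**Key words.** Value-at-Risk, Delta-Gamma Approximation, Moment Problems, Coherent Risk Measures, Computational Complexity

## 1 Introduction

An investor who knows only the means and covariances of asset returns can assess a portfolio by the largest Value-at-Risk (VaR) consistent with this information. El Ghaoui *et al.* [6] computed this worst-case VaR for linear portfolios. Zymler, Kuhn and Rustem [13] extended it to derivatives. Their WQVaR model expands the portfolio loss to second order and evaluates the worst-case VaR of the expansion exactly. The model has three attractive features.

- Its only pricing inputs are theta, delta and gamma.
- It is coherent in the sense of Artzner *et al.* [1], and hence convex in the portfolio weights.
- It can be evaluated and minimized by semidefinite programming.

Coherence follows from an identity between worst-case VaR and worst-case Conditional VaR for quadratic losses [14]. Nguyen *et al.* [12] later extended the quadratic model to uncertain moments, and Kuhn *et al.* [9] survey the field. These reformulations take the quadratic loss as given. Its use is justified in [13] by the accuracy of Taylor expansions over short horizons, as it is for delta-gamma VaR under a known distribution [4]. We know of no earlier result on the sharp rate of the error under moment ambiguity, or on whether a better model is possible.

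Returns over a horizon $T$ typically have size $\sqrt T$, which suggests an error of order $T^{3/2}$. This reasoning fails in the worst case. A distribution with variance $T$ can assign probability $T^{2/3}$ to a move of size $T^{1/6}$. At such a move the neglected cubic term has size $\sqrt T$, which is as large as the VaR itself. An additional tail probability of $T^{2/3}$ then raises the VaR by about $\sqrt T\cdot T^{2/3}=T^{7/6}$.

We show that this is the largest possible effect, and that each of the three features above already forces an error of this order. Our contributions are as follows.

1. For locally smooth losses and every $k\ge2$, the Taylor model of order $k$ has uniform error $O(T^{3/2-1/(k+1)})$. No model using the same greeks does better (Theorems 3.1 and 4.1). Thus no finite set of greeks achieves uniform error $O(T^{3/2})$.
2. For a fixed portfolio with nonzero delta, we identify the coefficient of $T^{7/6}$ in the error of WQVaR. Whenever it is nonzero, WQVaR understates the risk (Corollary 3.1).
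3. No convex model improves on the exponent $7/6$, even with full knowledge of the pricing functions (Theorem 4.2). Unless P = NP, neither does any polynomial-time model with error constants polynomial in the dimension (Theorem 4.3).

The upper bounds use the classical method of quadratic majorants for moment problems; see Bertsimas and Popescu [2], who also prove hardness results under higher moments or support constraints. Our reduction builds on Nesterov's idea [11] of encoding the Motzkin–Straus theorem [10] in a cubic form; see also Hillar and Lim [8]. In our setting the maximizers of the cubic form must also have second moments that are known in advance. We arrange this with quaternion multiplication.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite order. The sum of the positive eigenvalues of a symmetric operator $A$ is $\operatorname{tr}_+A$. The risk level $\epsilon\in(0,1)$ is fixed. For an integer $p\ge3$ we set

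$$
\kappa=\sqrt{\frac{1-\epsilon}{\epsilon}},\qquad d=\kappa+\frac1\kappa=\frac1{\kappa\epsilon},\qquad a=\frac{p-2}{p-1}\,d,\qquad c_p=\frac{p\,a^{1-2/p}}{2(p-1)\epsilon}.
$$

## 2 Worst-Case VaR under Full Revaluation

### 2.1 Portfolio Model

Let $\xi\in\mathbb R^n$ be the returns of the basic assets over the horizon $T$. Their mean is $T\mu$ and their covariance matrix is $T\Sigma$, where $\Sigma\succ0$. Let $\mathcal P_T$ be the set of all distributions with these moments.

A portfolio is described by a Borel function $\ell(\xi,t)$ with $\ell(0,0)=0$. It gives the loss at time $t$ when the basic assets have returned $\xi$. We call $\ell$ *locally $C^m$* if it is $C^m$ on $\{|\xi|\le r_0\}\times[0,r_0]$ for some $r_0>0$. No growth condition is imposed outside this set. The quantity to be approximated is

$$
R_T(\ell)=\inf\Big\{\gamma:\ \sup_{\mathbb P\in\mathcal P_T}\mathbb P\{\ell(\xi,T)\ge\gamma\}\le\epsilon\Big\}.
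$$

It is often convenient to standardize the returns by writing $\xi=T\mu+\Sigma^{1/2}z$. Then $z$ has mean zero and covariance $TI$. We denote the worst-case VaR of a function $f(z)$ by $V_T(f)$.

### 2.2 Models Based on Greeks

Time scales like a squared return. We therefore define the *greeks of order at most $k$* as the derivatives $\partial_\xi^\alpha\partial_t^j\ell(0,0)$ with $|\alpha|+2j\le k$. They determine the Taylor model

$$
\ell_k(\xi,t)=\sum_{|\alpha|+2j\le k}\frac{\partial_\xi^\alpha\partial_t^j\ell(0,0)}{\alpha!\,j!}\,\xi^\alpha t^j .
$$

For $k=2$ the greeks are theta, delta and gamma, and $R_T(\ell_2)$ is the WQVaR of [13, Section 5].

## 3 Accuracy of Worst-Case Quadratic VaR

### 3.1 A Uniform Error Bound

The first theorem needs no non-degeneracy assumption. In particular, it covers portfolios that are exactly or nearly delta-neutral.

**Theorem 3.1** *Let $k\ge2$, and let $\ell$ be $C^{k+1}$ on $\{|\xi|\le r_0\}\times[0,r_0]$, with all derivatives up to order $k+1$ bounded there by $M$. Then*

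$$
|R_T(\ell)-R_T(\ell_k)|\le C\,T^{3/2-1/(k+1)}\qquad\text{for }0<T\le T_0,
$$

*where $C$ and $T_0>0$ depend only on $n,k,\epsilon,\mu,\Sigma,M$ and $r_0$.*

**Proof:** See Appendix B.

**Remark 3.1** Suppose that the admissible portfolios form a compact set of combinations of finitely many locally $C^3$ instruments. Then one constant $C$ serves for all of them. For small $T$, adding $CT^{7/6}$ to WQVaR gives a conservative bound on $R_T$, and every WQVaR minimizer is within $2CT^{7/6}$ of optimal for $R_T$.

### 3.2 The Leading Error Term

Fix $p\ge3$. Suppose that $\ell$ is locally $C^{p+1}$ and that

$$
\ell(\Sigma^{1/2}z,0)=\delta^\top z+\tfrac12z^\top\Gamma z+H(z)+O(|z|^{p+1}),\qquad\delta\ne0, \tag{1}
$$

where $H$ is a homogeneous polynomial of degree $p$, possibly zero. For $p=3$, condition (1) only requires a nonzero delta.

Put $e=\delta/|\delta|$ and $\theta=\partial_t\ell(0,0)+\mu^\top\nabla_\xi\ell(0,0)$. Let $\Gamma_\perp$ be the symmetric operator on $e^\perp$ obtained by restricting the quadratic form $\Gamma$, and let $\mathcal N\subseteq e^\perp$ be its kernel. Neither delta nor gamma registers a move in $\mathcal N$. We measure the exposure to such moves by

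$$
J=\inf\big\{\operatorname{tr}A:\ A\succeq0\text{ acts on }\mathcal N,\ \ H(y)\le(y^\top Ay)^{p/2}\ \ \forall y\in\mathcal N\big\}. \tag{2}
$$

This number is finite. It is positive exactly when $H$ takes a positive value on $\mathcal N$.

**Theorem 3.2** *Let $\ell$ be locally $C^{p+1}$ and satisfy (1). Then, as $T\to0$,*

$$
R_T(\ell)=\kappa|\delta|\sqrt T+\Big(\theta+\frac{\kappa^2}{2}e^\top\Gamma e+\frac{\operatorname{tr}_+\Gamma_\perp}{2\epsilon}\Big)T+\big(c_p|\delta|^{1-2/p}J+o(1)\big)T^{3/2-1/p}.
$$

**Proof:** See Appendix B.

**Corollary 3.1** *If $\ell$ is locally $C^4$ and has nonzero delta, then*

$$
R_T(\ell)-R_T(\ell_2)=\Big(\frac{3\,|\delta|^{1/3}J}{4\epsilon\,(4\epsilon(1-\epsilon))^{1/6}}+o(1)\Big)T^{7/6}.
$$

*The coefficient is positive if and only if the cubic term $H$ does not vanish identically on $\mathcal N$.*

**Proof:** Apply Theorem 3.2 with $p=3$ to $\ell$ and $\ell_2$. They share $\theta$, $\delta$ and $\Gamma$, and $\ell_2$ has $J=0$. A nonzero cubic form takes positive values. ∎

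The coefficient vanishes if $\Gamma_\perp$ is nonsingular. Ordinary delta-gamma hedging, however, makes $\Gamma_\perp$ singular, as the following example shows.

**Example 3.1 (A Hedged Call Spread)** Consider stocks A and B with volatilities $\sigma_A,\sigma_B>0$ and correlation $r_{AB}\in(-1,1)$. Let $S_0$ be the current price of B. Fix $k\ge2$ and put $p=k+1$. Take $k$ European calls on B with distinct strikes and a common fixed maturity, priced in one Black–Scholes model [3].

As a function of the stock price $S$, the gamma of call $j$ has the form $C_j\,g(S)(S/S_0)^{\alpha_j}$. Here $C_j>0$, the function $g$ is smooth, positive and common to all calls, and the exponents $\alpha_j$ are distinct. Since Vandermonde matrices are invertible, there are holdings $\lambda_j$ for which $\sum_j\lambda_jC_j\alpha_j^i$ vanishes for $0\le i\le k-2$ but not for $i=k-1$. The gamma of this position has a zero of exact order $k-1$ at $S_0$.

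Add stock B and bonds to cancel the position's delta and value. After rescaling, we obtain a zero-cost spread whose loss $\phi(\xi_B,t)$ satisfies

$$
\phi(x,0)=x^{p}+O(|x|^{p+1}).
$$

The Black–Scholes equation expresses each time derivative through at most two price derivatives. Hence all greeks of $\phi$ of order at most $k$ vanish.

Now invest all wealth in A and add $w\in[0,1]$ units of the spread:

$$
\ell^w(\xi,t)=-\xi_A+w\,\phi(\xi_B,t).
$$

Here $|\delta|=\sigma_A$, $\Gamma=0$, and $\mathcal N$ is a line. A unit step along $\mathcal N$ changes $\xi_B$ by $\pm\sigma_B(1-r_{AB}^2)^{1/2}$, so $J=w^{2/p}\sigma_B^2(1-r_{AB}^2)$. Theorem 3.2 gives

$$
R_T(\ell^w)=\kappa\sigma_A\sqrt T-\mu_AT+\big(K_p\,w^{2/p}+o(1)\big)T^{3/2-1/p}, \tag{3}
$$

where $K_p=c_p\,\sigma_A^{1-2/p}\sigma_B^2(1-r_{AB}^2)>0$.

**Remark 3.2 (Support Information)** The lower bound in Theorem 3.2 uses distributions supported within distance $O(T^{1/(2p)})$ of the origin. That theorem and formula (3) therefore remain valid if returns are confined to a fixed neighborhood of zero, for instance to keep prices positive.

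## 4 Limits on More Accurate Models

### 4.1 Models with Higher-Order Greeks

**Theorem 4.1** *Fix $k\ge2$. Consider any estimate of $R_T(\ell)$ that depends on $\ell$ only through its greeks of order at most $k$. Its maximum error over the portfolios $\ell^0$ and $\ell^1$ of Example 3.1 is at least*

$$
\big(K_{k+1}/2-o(1)\big)\,T^{3/2-1/(k+1)}.
$$

**Proof:** The two portfolios receive the same estimate. By (3), their risks differ by $(K_{k+1}+o(1))T^{3/2-1/(k+1)}$. ∎

Together with Theorem 3.1, this shows that the optimal exponents for $k=2,3,4,\dots$ are $7/6,\ 5/4,\ 13/10,\dots$. Higher greeks do improve accuracy. The next two theorems show that any such improvement gives up both coherence and tractability.

### 4.2 Coherent Models

**Theorem 4.2** *Take $k=2$ in Example 3.1. For each $T$, let $\widehat R_T:[0,1]\to\mathbb R$ be any convex function. Then*

$$
\max_{w\in\{0,\,1/8,\,1\}}|\widehat R_T(w)-R_T(\ell^w)|\ge\big(K_3/16-o(1)\big)T^{7/6}.
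$$

**Proof:** By (3),

$$
R_T(\ell^{1/8})-\tfrac78R_T(\ell^0)-\tfrac18R_T(\ell^1)=\big(K_3/8+o(1)\big)T^{7/6}.
$$

The same combination of values of $\widehat R_T$ is nonpositive by convexity. The absolute values of the three coefficients sum to 2. ∎

The theorem covers every coherent risk measure, whether it is applied to the exact loss or to an approximation that is linear in the holdings. In particular, the worst-case Conditional VaR of the fully revalued portfolio does not approximate $R_T$ at a better uniform rate than WQVaR.

### 4.3 Tractable Models

Let $\phi$ be either the two-call spread of Example 3.1 or the function $\phi(x,t)=x^3$. In both cases, near the origin,

$$
\phi(x,t)=x^3+O(x^4+t|x|+t^2). \tag{4}
$$

A *$\phi$-book* on $n=L+1\ge2$ stocks has the loss

$$
\ell(\xi,t)=-\xi_0+\sum_{j=1}^L\beta_j\,\phi(\xi_j,t).
$$

Its data are rational weights $\beta_j\in[-1,1]$ and a rational matrix $\Sigma'\succ0$ with diagonal entries at most 1. We take $\mu=0$ and $\Sigma=\operatorname{diag}(1,\Sigma')$. The WQVaR of every $\phi$-book is $\kappa\sqrt T$.

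**Theorem 4.3** *Fix $\phi$ as above and a rational $\epsilon\in(0,1)$.*

*(i) There is a constant $C$ such that WQVaR has error at most $CnT^{7/6}$ for every $\phi$-book and every $T\le(Cn)^{-3/2}$.*

*(ii) Fix $\alpha,B>0$. Unless P = NP, no algorithm with running time polynomial in the input length and in $1/T$ computes $R_T(\ell)$ to within $n^BT^{7/6+\alpha}$ for all $\phi$-books and all rational $T\le n^{-B}$.*

**Proof:** See Appendix B.

## 5 Conclusions

Under mean-covariance ambiguity, the uniform error of a Taylor model is governed by rare moves that are much larger than a standard deviation. For locally smooth portfolios and short horizons, these moves limit WQVaR to accuracy $T^{7/6}$. The same limit applies to every second-order model and every convex model, and to polynomial-time models in the sense of Theorem 4.3. WQVaR thus attains the best exponent in each of the three classes. Greeks up to order $k$ raise the exponent to $3/2-1/(k+1)$ and no further.

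## A Worst-Case Probability Bounds

We use two elementary facts throughout. First, if $\mathbb P\{f\ge\gamma\}>\epsilon$ for one admissible distribution, then $V_T(f)\ge\gamma$. Second, if $G\ge0$ and $\mathbb EG\le\epsilon$ for all admissible distributions, then Markov's inequality gives

$$
V_T(f)\le\sup\{f(z):G(z)<1\}. \tag{5}
$$

Moment duality supplies a converse.

**Lemma A.1** *If $\gamma>V_T(f)$, there is a nonnegative quadratic polynomial $G$ with $\mathbb EG\le\epsilon$ such that $f<\gamma$ on $\{G<1\}$.*

**Proof:** By [5], as stated in [13, Lemma A.1], the worst-case probability of a Borel set equals the infimum of $\mathbb EG$ over nonnegative quadratics that are at least 1 on the set. The infimum is attained, because the feasible set is closed and the second-order moment matrix is positive definite. Apply this to $\{f\ge\gamma\}$. ∎

The next two lemmas are matching perturbations of Cantelli's inequality. Their constants, including $\eta_0>0$, depend only on $\epsilon$ and $p$.

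**Lemma A.2** *There are constants $C,\eta_0$ with the following property. Let $\iota,\bar x,\bar y\in[0,\eta_0]$. Let $s$ have mean 0 and variance 1, and let $X,Y\ge0$ have means at most $\bar x,\bar y$. Put*

$$
\gamma=\kappa+\bar x/\epsilon+c_p\bar y+C(\iota\bar y+\bar x^2+\bar y^2).
$$

*Then, with probability at least $1-\epsilon$,*

$$
|s|\le C,\qquad X\le C,\qquad s+\iota(s-\gamma)^2+X+Y^{p/2}<\gamma. \tag{6}
$$

**Proof:** Let $F(u)=2u-u^2$ and $b=\max_{u>0}F(u)u^{-2/p}$. The maximum is attained at $u=(p-2)/(p-1)$, which gives $c_p=b\,d^{1-2/p}/(2\epsilon)$. Put $D=\gamma+1/\gamma$, $u=(\gamma-s)/D$ and $\alpha=1-2\iota D$. For small $\eta_0$ we have $\alpha\in[1/2,1]$. Define

$$
G=(1-u)^2+\frac{2X}{D}+\frac{bY}{\alpha D^{2/p}}.
$$

We have $\mathbb E(1-u)^2=1/(1+\gamma^2)$. Expanding at $\gamma=\kappa$ gives

$$
\mathbb EG\le\epsilon-\frac{2\epsilon}{d}\Big(\gamma-\kappa-\frac{\bar x}{\epsilon}-c_p\bar y\Big)+O\big((\gamma-\kappa)^2+\bar x^2+\bar y^2+\iota\bar y\big).
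$$

Choosing $C$ large and then $\eta_0$ small ensures $\mathbb EG\le\epsilon$. It remains to show that $G<1$ implies (6).

If $G<1$, then $0<u<2$ and $X<D/2$, which gives the first two inequalities. Suppose that the third fails. Then $u_1=u-\iota Du^2\in[0,u]$ is at most $(X+Y^{p/2})/D$. Hence $u_2=\max\{u_1-X/D,0\}$ is at most $Y^{p/2}/D$, and

$$
F(u)=2u_1-\alpha u^2\le\frac{2X}{D}+2u_2-\alpha u_2^2=\frac{2X}{D}+\frac{F(\alpha u_2)}{\alpha}\le\frac{2X}{D}+\frac{bY}{\alpha D^{2/p}}.
$$

Since $F(u)=1-(1-u)^2$, this contradicts $G<1$. ∎

**Lemma A.3** *Let $\eta\in[0,\eta_0]$ and $\iota\in(0,\eta_0]$, with $\eta_0$ sufficiently small. Let $u$ be a finitely supported random vector. There is a partition into events $E_1,E_2,E_3$, independent of $u$, and there are centered, uncorrelated random elements $s,y$ such that:*

*(a) $\mathbb P(E_1\cup E_2)=\epsilon+\iota$ and $\mathbb P(E_2)=\eta a^{-2/p}$.*

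*(b) $\operatorname{Var}s=1$ and $\operatorname{Cov}y\preceq\eta\,\mathbb E[uu^\top]$.*

*(c) $s=\gamma$ on $E_1$ and $s=\gamma-a$ on $E_2$, where $\gamma=\kappa+c_p\eta+O(\eta^2+\iota)$.*

*(d) $y=a^{1/p}u\,1_{E_2}+\zeta\,\mathbb Eu$ for a scalar random variable $\zeta=O(\eta)$.*

**Proof:** Put $\epsilon'=\epsilon+\iota$ and $\pi=\eta a^{-2/p}$, and choose events as in (a). Define $m>0$ by

$$
\frac{\epsilon'm^2}{1-\epsilon'}+a^2\pi\Big(1-\frac\pi{\epsilon'}\Big)=1,
$$

and put $\gamma=m+a\pi/\epsilon'$. Let $s$ equal $\gamma$, $\gamma-a$ and $-\epsilon'm/(1-\epsilon')$ on the three events. Then $s$ has mean 0 and variance 1, and

$$
\gamma=\kappa+\pi\big(a/\epsilon-\kappa a^2/2\big)+O(\eta^2+\iota)=\kappa+c_p\eta+O(\eta^2+\iota).
$$

Let $y_1=a^{1/p}u1_{E_2}$ and $y=y_1-\mathbb Ey_1-s\,\mathbb E[sy_1]$. This is the residual of an orthogonal projection onto the span of $1$ and $s$. It is therefore centered and uncorrelated with $s$, and its covariance is at most $\mathbb E[y_1y_1^\top]=\eta\,\mathbb E[uu^\top]$. Finally, (d) holds with $\zeta=-a^{1/p}\pi(1+s(\gamma-a))$. ∎

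When we use Lemma A.3, it suffices to construct a centered vector whose covariance is *at most* the prescribed matrix. Any deficit can be filled by adding an independent, centered, finitely supported vector on $E_3$. This changes nothing on $E_1\cup E_2$.

## B Proofs

### Proof of Theorem 3.1

In standardized coordinates, $\ell$ and $\ell_k$ have uniformly bounded derivatives up to order three on a fixed ball. On that ball they differ by $O(|z|^p+T^{p/2})$, where $p=k+1\ge3$. The constant term $O(T^{p/2})$ is negligible. By symmetry, it suffices to prove the following claim.

*Claim.* Suppose that, on a fixed ball around zero, the first three derivatives of $g$ have operator norm at most $M\ge1$, and $f\le g+M|z|^p$. Then $V_T(f)\le V_T(g)+O(\Delta)$ with $\Delta=T^{3/2-1/p}$, uniformly in $f$ and $g$.

Assume $g(0)=0$. In this proof, write $\delta=|\nabla g(0)|$ and set

$$
\tau=T^{1/p},\qquad D=\max\{\delta,K\sqrt T,\tau^2\},\qquad\lambda^2=c\,\tau D,\qquad\eta=\frac{nT}{\epsilon\lambda^2}.
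$$

Here $C_0=2Mn/\epsilon$, $K=2000M^2(C_0+1)$, and $c>0$ is a small constant depending on $M$ and $p$. Both $\lambda$ and $\eta$ tend to zero uniformly as $T\to0$. In particular, all points used below lie in the fixed ball for small $T$.

Applying (5) with the function $\epsilon|z|^2/(nT)$ shows that $V_T(g)<C_0D\sqrt T$. Take any $\gamma$ strictly between these two numbers, and let $G$ be given by Lemma A.1 for $g$.

Write $\Phi(z)=\sqrt{G(z)}=|Az+b|$. Since $|b|^2+T\operatorname{tr}A^\top A\le\epsilon$, we have

$$
\Phi(tz+v)\le t\,\Phi(z)+|1-t|\sqrt\epsilon+|v|/\sqrt T\qquad(t\ge0). \tag{7}
$$

The function $(G+|z|^2/\lambda^2)/(1+\eta)$ has mean at most $\epsilon$. Fix a point $z$ at which it is less than 1. With $r=|z|$, this means

$$
G(z)+r^2/\lambda^2<1+\eta,
$$

and so $r^2\le2\lambda^2$. By (5), it suffices to show $f(z)\le\gamma+O(\Delta)$ and then let $\gamma\downarrow V_T(g)$.

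*Case 1: $r^2\le2nT/\epsilon$.* Put $t=1-\eta/(1-\sqrt\epsilon)$. Since $\Phi(z)<1+\eta$, inequality (7) gives $\Phi(tz)<1$, and hence $g(tz)<\gamma$. The gradient of $g$ is $O(D)$ between $tz$ and $z$. Thus

$$
f(z)\le\gamma+O(\eta D\sqrt T)+O(T^{p/2})=\gamma+O(\Delta).
$$

In the remaining cases $r^2>2\eta\lambda^2$, so $G(z)<1-r^2/(2\lambda^2)$. Put $h=r^2/(4\lambda^2)\le1/2$ and $\sigma=h\sqrt T/4$. Then $\Phi(z)\le1-h$, and (7) gives

$$
g(tz)<\gamma\quad(0\le t\le1),\qquad g(tz+v)<\gamma\quad(|t-1|\le h/4,\ |v|\le\sigma). \tag{8}
$$

*Case 2: $\delta<D$.* Then $r^p=O(\lambda^p)=O(T^{1/2+p/4}+T^{3/2})$. This is $O(\Delta)$ because $p/4+1/p\ge1$. Since $g(z)<\gamma$, we are done.

From now on $D=\delta$, so $\sigma=r^2\sqrt T/(16c\tau\delta)$. Put

$$
e=\nabla g(0)/\delta,\qquad\varphi(t)=\gamma-g(tz),\qquad\psi(t)=e^\top\nabla g(tz).
$$

Taking $v=\pm\sigma e$ in (8) gives

$$
\varphi(t)\ge\sigma|\psi(t)|-M\sigma^2\qquad(|t-1|\le h/4). \tag{9}
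$$

We show that $\varphi(1)\ge Mr^p$, which implies $f(z)\le\gamma$.

*Case 3: $|\psi(1)|\ge\delta/2$.* Since $\sigma\le\delta/K$, inequality (9) gives

$$
\varphi(1)\ge\frac{\sigma\delta}{4}=\frac{r^2\sqrt T}{64c\tau}.
$$

Also $r^2\le2cM\tau$, so $r^{p-2}\le(2cM)^{(p-2)/2}\sqrt T/\tau$. Hence $\varphi(1)\ge Mr^p$ if $c$ is small.

*Case 4: $|\psi(1)|<\delta/2$.* Since $\psi(0)=\delta$ and $|\psi'|\le Mr$, we have $\delta\le2Mr$. Combining this with $r^2\le2c\tau\delta$ gives $r\le4Mc\tau$. Therefore

$$
\sigma^2\ge\frac{r^2T}{(32Mc\tau)^2},\qquad r^p\le(4Mc)^{p-2}\,\frac{r^2T}{\tau^2},
$$

and $\sigma^2\ge Mr^p$ if $c$ is small. It remains to rule out $\varphi(1)<\sigma^2$.

Suppose that $\varphi(1)<\sigma^2$. Then (9) gives $|\psi(1)|\le2M\sigma$. By the mean value theorem, $|\psi'|>\delta/2$ somewhere in $[0,1]$. Since $|\psi''|\le Mr^2=o(\delta)$, we have $|\psi'|\ge\delta/4$ throughout $[0,2]$.

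Put $t_1=20M\sigma/\delta$, which is at most $h/4$. Then $|\psi(1\pm t_1)|\ge3M\sigma$, and (9) gives $\varphi(1\pm t_1)\ge2\sigma^2$. Taking a second difference, we find a point of $[0,2]$ at which

$$
\varphi''\ge\frac{2\sigma^2}{t_1^2}=\frac{\delta^2}{200M^2}.
$$

Because $\delta\ge\tau^2$, we have $|\varphi'''|\le Mr^3=O((\tau\delta)^{3/2})=O(\tau^{1/2}\delta^2)$. Thus $\varphi''\ge\delta^2/(400M^2)$ on $[0,1]$ for small $T$. Using $\varphi(1/2)>0$ from (8), we obtain

$$
\frac{\delta^2}{1600M^2}\le\varphi(0)+\varphi(1)-2\varphi(1/2)\le\gamma+\sigma^2\le(C_0+1)\delta\sqrt T\le\frac{\delta^2}{2000M^2}.
$$

This contradiction proves the claim. ∎

### Proof of Theorem 3.2

All terms of the asserted expansion are positively homogeneous in $\ell$, so assume $|\delta|=1$. Put

$$
\rho=T^{1/(2p)},\qquad\omega=T/\rho^2.
$$

Then $\rho^p=\sqrt T$, $T=o(\omega)$, $\omega=o(\sqrt T)$ and $\omega\sqrt T=T^{3/2-1/p}$.

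Decompose $z=\sqrt T\,se+x_++x_-+y$, where $x_+$, $x_-$ and $y$ lie in the positive, negative and null spaces of $\Gamma_\perp$. Let $\Gamma_0=e^\top\Gamma e$ and $h=\Gamma e-\Gamma_0e\in e^\perp$.

The standardized loss at time $T$ equals (1) plus $\theta T+O(T|z|+T^2)$. Compose it with the rotation $\exp(\kappa\sqrt T(he^\top-eh^\top))$, which preserves the moments of $z$. Using $T|z|\le\sqrt T|z|^2+T^{3/2}$, we obtain $R_T(\ell)=V_T(f)$, where near the origin

$$
\begin{aligned}
f(z)={}&\theta T+\sqrt T\,s+\tfrac12\Gamma_0Ts^2+\sqrt T(s-\kappa)h^\top z+\tfrac12x_+^\top\Gamma x_++\tfrac12x_-^\top\Gamma x_-\\
&+H(z)+O\big(|z|^{p+1}+\sqrt T|z|^2+T^{3/2}\big).
\end{aligned} \tag{10}
$$

*Upper bound.* Fix a matrix $A$ feasible in (2) and a small $\iota>0$. Apply Lemma A.2 to $s$ and

$$
X=\frac{x_+^\top\Gamma x_+}{2\sqrt T}+\frac{\iota|z|^2}{\rho^2},\qquad Y=\frac{y^\top Ay}{\rho^2}.
$$

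Their means are $\frac12\sqrt T\operatorname{tr}_+\Gamma_\perp+\iota n\omega$ and $\omega\operatorname{tr}A$. Hence

$$
\gamma=\kappa+\frac{\operatorname{tr}_+\Gamma_\perp}{2\epsilon}\sqrt T+\big(c_p\operatorname{tr}A+O(\iota)\big)\omega+O(T). \tag{11}
$$

In the following estimates, constants may depend on $\iota$. On the event (6) we have $s=O(1)$, $|x_+|=O(T^{1/4})$ and $|z|=O(\rho)$. Since $\gamma-\kappa=O(\sqrt T)$, Young's inequality gives

$$
\tfrac12\Gamma_0T(s^2-\kappa^2)+\sqrt T(s-\kappa)h^\top z\le\iota\sqrt T(s-\gamma)^2+O\big(T^{3/2}+\sqrt T|z|^2\big).
$$

Moreover, $H(z)=H(y)+O\big((T^{1/4}+|x_-|)|z|^{p-1}\big)$. The negative definite term in $x_-$ absorbs $O(|x_-||z|^{p-1})$ at a cost of $O(|z|^{2p-2})$. Since $T^{1/4}=o(\rho)$ and $p\ge3$, it follows that

$$
\tfrac12x_-^\top\Gamma x_-+H(z)+O\big(|z|^{p+1}+\sqrt T|z|^2\big)\le\sqrt T\,Y^{p/2}+o(\rho^{p-2})|z|^2.
$$

For small $T$, the last term is covered by the summand $\iota\rho^{p-2}|z|^2$ of $\sqrt TX$. Thus, with probability at least $1-\epsilon$ under every admissible distribution,

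$$
f(z)\le(\theta+\tfrac12\kappa^2\Gamma_0)T+\sqrt T\big[s+\iota(s-\gamma)^2+X+Y^{p/2}\big]+O(T^{3/2}),
$$

and the bracket is less than $\gamma$. Insert (11). Letting $T\to0$, then $\iota\to0$, and then $\operatorname{tr}A\downarrow J$ proves the upper bound.

*Lower bound.* If $J=0$, put $J'=0$ and $u=0$. Otherwise fix $J'\in(0,J)$. We claim that there is a finitely supported random vector $u\in\mathcal N$ with

$$
H(u)>1,\qquad J'\,\mathbb E[uu^\top]\preceq I.
$$

If not, the convex hull of $\{J'yy^\top:y\in\mathcal N,\ H(y)>1\}$ misses the open convex set $\{Z:Z\prec I\}$ of symmetric operators on $\mathcal N$. Separation yields a nonzero $A\succeq0$ with $J'y^\top Ay\ge\operatorname{tr}A$ whenever $H(y)>1$. By homogeneity, $J'A/\operatorname{tr}A$ is feasible in (2). Its trace is $J'<J$, a contradiction.

Take $s$ and $y$ from Lemma A.3 with $\eta=J'\omega$ and $\iota=T$. Let $v_1,v_2,\dots$ be an orthonormal eigenbasis of the positive space of $\Gamma_\perp$, and let $\varsigma_1,\varsigma_2,\dots$ be uniform signs, independent of each other and of everything else. Set

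$$
z=\sqrt T\,se+\rho y+1_{E_1}\sqrt{T/\mathbb P(E_1)}\,\sum_i\varsigma_iv_i .
$$

The three summands are centered, uncorrelated, and lie in orthogonal subspaces. Each has covariance at most $T$ times the identity on its subspace. Hence $\operatorname{Cov}z\preceq TI$, and we fill the deficit on $E_3$.

On $E_1$ we have $|z|=O(\sqrt T)$ and $s=\kappa+c_pJ'\omega+O(T)$. Also $\mathbb P(E_1)=\epsilon+O(\omega)$. So (10) gives

$$
f(z)=\kappa\sqrt T+\Big(\theta+\frac{\kappa^2\Gamma_0}{2}+\frac{\operatorname{tr}_+\Gamma_\perp}{2\epsilon}\Big)T+c_pJ'\omega\sqrt T+O(T^{3/2}). \tag{12}
$$

If $J=0$, the event $E_2$ has probability zero. Otherwise, on $E_2$ we have $z=\rho(a^{1/p}u+o(1))$, and (10) gives

$$
f(z)=\sqrt T\big(\kappa+a(H(u)-1)+o(1)\big).
$$

This exceeds (12) for small $T$. Since $\mathbb P(E_1\cup E_2)>\epsilon$, the right-hand side of (12) is a lower bound on $V_T(f)$. Letting $J'\uparrow J$ completes the proof. ∎

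### Proof of Theorem 4.3

Here $p=3$, $\rho=T^{1/6}$ and $\omega=T^{2/3}$. All implied constants are independent of the book. Write

$$
s=-\xi_0/\sqrt T,\qquad\xi'=(\xi_1,\dots,\xi_L),\qquad S=|\xi'|^2,\qquad P(\xi')=\sum_j\beta_j\xi_j^3.
$$

By (4), whenever $S$ and $T$ are small,

$$
\ell(\xi,T)=\sqrt T\,s+P(\xi')+O\big(S^2+\sqrt T\,S+nT^{3/2}\big). \tag{13}
$$

**Part (i).** Apply Lemma A.2 with $\iota=0$ and $X=Y=S/\rho^2$, whose means are at most $n\omega$. We have $P\le S^{3/2}=\sqrt T\,Y^{3/2}$. On the event (6), $S=O(\rho^2)$, so the remainder in (13) is at most $\sqrt TX+O(nT^{3/2})$. Thus $R_T(\ell)\le\kappa\sqrt T+O(nT^{7/6})$.

Conversely, use Lemma A.3 with $\eta=0$ and $\iota=T$, and take $\xi'=0$ on $E_1$. This gives $R_T(\ell)\ge\kappa\sqrt T-O(nT^{3/2})$.

**Part (ii).** We reduce from graph 4-colorability, which is NP-complete [7]. Consider a graph on $N$ vertices, with $N$ large, and put $m=\binom N2$.

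*Step 1: A cubic form.* Identify the colors with the field $\mathbb F_4$. Label the standard quaternion basis of $\mathbb R^4$ as $(e_c)_{c\in\mathbb F_4}$, with $e_0=1$. Then $e_ce_{c'}=\pm e_{c+c'}$. Fix $g\in\mathbb F_4\setminus\{0,1\}$, and let $U$ be the orthogonal map with $Ue_c=e_{gc}$.

Give each vertex $i$ a variable $x_i\in\mathbb R^4$. For $i<j$ define

$$
B_{ij}(x)=\begin{cases}(x_{ic}\,x_{jc'})_{c\ne c'}\in\mathbb R^{12}&\text{if }ij\text{ is an edge},\\[2pt] \text{the quaternion product }x_i\,(Ux_j)\in\mathbb R^4&\text{otherwise.}\end{cases}
$$

Introduce a variable $y_{ij}$ of the same dimension as $B_{ij}$. With $v=(x,y)$, put

$$
F(v)=\sum_{i<j}y_{ij}^\top B_{ij}(x),\qquad Q(v)=\frac13\Big(\frac{2|x|^2}{N}+\frac{|y|^2}{m}\Big).
$$

Let $\Lambda$ be the diagonal matrix that equals $I/4$ on each four-dimensional block of $v$ and $I/12$ on each twelve-dimensional block. A vector with second moments $\Lambda$ has $\mathbb EQ=1$ and $\mathbb E|v|^2=N+m$. We prove two properties.

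*(a) If the graph is 4-colorable, there is a random vector $v^\circ$ with entries in $\{0,\pm1\}$ such that $F(v^\circ)=m$ and $\mathbb E[v^\circ v^{\circ\top}]=\Lambda$.*

Apply a uniformly random permutation of the colors to a proper coloring, and call the result $\chi$. Let $x_i=\varsigma_ie_{\chi(i)}$ with independent uniform signs $\varsigma_i$, and let $y_{ij}=B_{ij}(x)$. Every block is a signed basis vector, so $F(v^\circ)=m$.

The index of that basis vector is uniform in every block. This is clear for vertices and edges. For a non-edge the index is $\chi(i)+g\chi(j)$. Adding $t\in\mathbb F_4$ to all colors preserves the law of $\chi$ and shifts this index by $(1+g)t$, so it is uniform as well.

Distinct blocks carry distinct sign monomials $\varsigma_i$ or $\varsigma_i\varsigma_j$, so their cross moments vanish. This proves (a).

*(b) If the graph is not 4-colorable, then $F\le\vartheta m\,Q^{3/2}$, where $\vartheta=(1-(N-1)^{-2})^{1/2}$.*

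Form an auxiliary graph on the pairs $(i,c)$. Join $(i,c)$ and $(j,c')$ when $i\ne j$, unless $c=c'$ and $ij$ is an edge. A clique of size $N$ would be a proper coloring, so the clique number is at most $N-1$.

The quaternion norm is multiplicative. Therefore $\sum_{i<j}|B_{ij}(x)|^2$ is the sum of $x_{ic}^2x_{jc'}^2$ over the auxiliary edges. The Motzkin–Straus theorem [10] states that, for nonnegative vertex weights with total 1, the sum of weight products over the edges is at most $\frac12(1-1/q)$, where $q$ is the clique number. Hence

$$
\sum_{i<j}|B_{ij}(x)|^2\le\frac{N-2}{2(N-1)}|x|^4=\frac{\vartheta^2m}{N^2}|x|^4.
$$

The Cauchy–Schwarz and arithmetic-geometric mean inequalities now give

$$
F(v)\le\vartheta m\,\frac{|x|^2}{N}\Big(\frac{|y|^2}{m}\Big)^{1/2}\le\vartheta m\,Q(v)^{3/2}.
$$

*Step 2: The book.* The form $F$ is a signed sum of at most $16m$ products of three distinct variables. Apply the identity

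$$
24\,v_1v_2v_3=\sum_{\varsigma,\varsigma'=\pm1}\varsigma\varsigma'\,(v_1+\varsigma v_2+\varsigma'v_3)^3
$$

to each product. This gives $F(v)=P(Av)$ with $L\le64m$ and $\beta_j=\pm1/24$. Each row of $A$ has three nonzero entries, all equal to $\pm1$. Put

$$
\nu=N^{-7},\qquad\Sigma'=A\Lambda A^\top+\nu^2I,\qquad T=N^{-6b},\qquad J_0=m^{2/3},
$$

where $b\ge\max\{11,B\}$ is a fixed integer with $6b\alpha>2B+1$. The diagonal entries of $\Sigma'$ are at most $3/4+\nu^2$. These data therefore define a $\phi$-book with $n=O(N^2)$ and $T\le n^{-B}$. The allowed error is $o(T^{7/6}/N)$ as $N\to\infty$.

*Step 3: Colorable graphs.* Put

$$
u=(1+N^{-3})\,m^{-1/3}Av^\circ,\qquad J'=J_0(1+N^{-3})^{-2}=J_0-o(1/N).
$$

By (a), the entries of $u$ are $O(1)$, $P(u)\ge1+N^{-3}$, and $J'\,\mathbb E[uu^\top]\preceq\Sigma'$. Apply Lemma A.3 with $\eta=J'\omega$ and $\iota=T$. Set $\xi_0=-\sqrt T\,s$ and $\xi'=\rho y$, and fill the covariance deficit on $E_3$.

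On $E_1$ the entries of $\xi'$ are $O(\eta\rho)=O(\sqrt T)$, so (4) gives $\ell\ge\gamma\sqrt T-O(nT^{3/2})$. On $E_2$,

$$
\ell=\sqrt T\big(\gamma-a+aP(u)+O(n\eta+n\rho)\big)\ge\gamma\sqrt T,
$$

because $n(\eta+\rho)=O(N^{-9})$. Consequently

$$
R_T(\ell)\ge\kappa\sqrt T+c_3\big(J_0-o(1/N)\big)T^{7/6}. \tag{14}
$$

*Step 4: Non-colorable graphs.* Take any admissible distribution, and define

$$
v=\Lambda A^\top(\Sigma')^{-1}\xi',\qquad v'=\nu(\Sigma')^{-1}\xi'.
$$

Then $\xi'=Av+\nu v'$. Since $\Sigma'\succeq A\Lambda A^\top$ and $\Sigma'\succeq\nu^2I$, the second-moment matrices of $v$ and $v'$ are at most $T\Lambda$ and $TI$.

Let $Z=|v|^2+|v'|^2$. For every $j$ we have $|(Av)_j|+|v'_j|\le2\sqrt Z$, and hence $|\xi_j^3-(Av)_j^3|\le24\nu Z^{3/2}$. By (b),

$$
P(\xi')\le\vartheta m\,Q(v)^{3/2}+L\nu Z^{3/2}\le W^{3/2},\qquad\text{where }W=(\vartheta m)^{2/3}Q(v)+(L\nu)^{2/3}Z.
$$

Since $\vartheta^{2/3}\le1-1/(3N^2)$ and $J_0$ has order $N^{4/3}$, for large $N$ we get

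$$
\frac{\mathbb EW}{T}\le J_0-\frac{J_0}{3N^2}+O(N^{-4/3})\le J_0-\frac1N.
$$

Apply Lemma A.2 with $\iota=0$, $Y=W/\rho^2$ and $X=N^{-5}S/\rho^2$. We may take $\bar y=(J_0-1/N)\omega$ and $\bar x=O(N^{-3}\omega)$.

On the event (6), $S=O(N^5\rho^2)$. Since $\rho\le N^{-11}$, the remainder in (13) is at most

$$
N^{-5}\rho S+O(nT^{3/2})=\sqrt TX+O(nT^{3/2}).
$$

Also $P(\xi')\le\sqrt T\,Y^{3/2}$. Therefore

$$
R_T(\ell)\le\kappa\sqrt T+c_3\big(J_0-1/N+o(1/N)\big)T^{7/6}. \tag{15}
$$

*Step 5: The decision.* The bounds (14) and (15) differ by $(c_3-o(1))T^{7/6}/N$, while the allowed error is $o(T^{7/6}/N)$. The threshold

$$
\kappa\sqrt T+c_3\Big(J_0-\frac1{2N}\Big)T^{7/6}
$$

can be computed to the required precision in polynomial time. Comparing the algorithm's output with it decides 4-colorability. The input length and $1/T$ are polynomial in $N$, so such an algorithm would imply P = NP. ∎
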